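# Optimal Iteration Complexity of Matrix-Free Algorithms for Low-Rank Matrix Recovery Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for low-rank matrix recovery avoid large singular value decompositions by using the gradient only through its products with a few vectors. Their known guarantees pay for this in the number of measurements or in the number of iterations. We prove that such a payment is unavoidable and determine it up to constant factors. For $n\times n$ matrices of rank $r$ and condition number $\kappa$, observed through $\omega nr$ Gaussian measurements, the optimal number of iterations needed to reach relative error $\varepsilon$ is of order

$$\frac{\log(1/\varepsilon)}{\log\omega}+\frac{K\log n}{\log(K\omega)},\qquad K=\min\left\{r,\left\lceil\frac{\log\kappa}{\log(\omega\log\kappa)}\right\rceil\right\}.$$

The lower bound holds for all randomized matrix-free algorithms, even with $n^{0.99}$ products per iteration and unlimited arithmetic. It is attained by a thresholding algorithm with an expanding tangent space. In particular, when $r\ge\sqrt{\log\kappa}$, polynomially small error is reachable in $O(\log n)$ iterations if and only if $\omega=\exp(\Omega(\sqrt{\log\kappa}))$.

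## 1. Introduction

The low-rank matrix recovery problem asks for a matrix $\overline X\in\mathbb R^{n\times n}$ of rank at most $r$, given $b=\mathscr A(\overline X)\in\mathbb R^d$ for a linear map $\mathscr A$. It can be written as

$$\min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad\mathscr A(X)=b.\tag{1}$$

For Gaussian maps, $O(nr)$ measurements suffice [2, 3]. Singular value projection (SVP) then reaches relative error $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, whatever the condition number $\kappa$ of $\overline X$ [4]. Each iteration, however, needs a truncated singular value decomposition (SVD) of a dense $n\times n$ matrix.

Wei et al. [5] avoid this cost by projecting the gradient onto a tangent space. Zhao, Peng, Sun, and Cui [1] combine that projection with general thresholding rules in their fast band restricted thresholding (FBRT) algorithm. Both analyses require a restricted isometry constant of order at most $1/(\kappa\sqrt r)$, and both papers point out the dependence on $\kappa$. Three questions arise:

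(I) Is the dependence on $\kappa$ a defect of these algorithms, or is it forced on every method that multiplies the gradient by only a few vectors at a time?

(II) How many iterations do such methods need with $O(nr)$ measurements?

(III) How many extra measurements remove $\kappa$ from the iteration count?

Two lines of earlier work bear on these questions. The first gives upper bounds. Scaled gradient descent has a rate independent of $\kappa$ when $d\gtrsim nr^2\kappa^2$ [6]. Following Stöger and Zhu [7], Li and Huang [8] reduced this to $nr\kappa^2$. From a random start, a preconditioned method needs $O(\log\kappa\,\log(\kappa n)+\log(1/\varepsilon))$ iterations, with $d$ again polynomial in $\kappa$ [9]. With $d=O(nr)$, one can approximate every SVD in SVP by a Krylov method, at a total cost of $O(\log n\,\log(1/\varepsilon))$ block products [10].

The second line gives lower bounds. Simchowitz, El Alaoui, and Recht [13] proved that finding leading eigenvectors from products costs a factor $\log n$. Kacham and Woodruff [14] bounded the number of rounds of general adaptive measurements, and [15] treats low-rank approximation in Schatten norms. These results concern queries to one fixed matrix. In (1), the algorithm chooses among many gradients, and their noise shrinks as the estimate improves. To our knowledge, no earlier bound excludes $O(\log n+\log(1/\varepsilon))$ iterations with $O(nr)$ measurements for every $\kappa$.

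In this paper, we answer all three questions. The mechanism is that a group of singular vectors which has not yet been found hides the weaker groups. The groups must therefore be found one after another, and each search starts almost from scratch.

Several ideas are borrowed. Tracking overlaps with hidden vectors comes from [13], rotation invariance is used as in [16], and Gaussian conditioning as in [17]. Stagewise recovery appears in [11] and is suggested in [5]. The $\log(1/\varepsilon)$ lower bound is an analogue of the classical one for quadratics [19]. The main new ingredients are a martingale that limits the signal available to all possible queries (Lemma A.1), and an analysis showing that most searches can be cut short while the same measurements are reused (Lemmas A.4 and A.5).

Section 2 fixes the model, Section 3 describes the algorithm, and Section 4 states the results. Section 5 compares them with known guarantees, and Section 6 concludes. The proofs of the theorems are in the Appendix.

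## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms, and $|\cdot|$ for the Euclidean norm. The orthogonal projection onto a subspace $\mathcal U$ is $P_{\mathcal U}$, and $P_{\mathcal U}^\perp=I-P_{\mathcal U}$. The operator $\mathscr H_r$ returns a best approximation of rank at most $r$. Logarithms are natural, and $c,C$ are positive constants that may change between occurrences.

Throughout, $\mathscr A(X)=(\langle A_i,X\rangle)_{i=1}^d$, where the $A_i$ have independent $N(0,1/d)$ entries. The *oversampling ratio* is $\omega=d/(nr)$. The class $\mathcal M(r,\kappa)$ consists of the nonzero matrices of rank at most $r$ whose largest and smallest nonzero singular values have ratio at most $\kappa$.

**Definition 1.** A *matrix-free algorithm of width $B$* is given $b$ and the parameters of the problem. In each *round*, it requests at most $B$ vectors of the forms

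$$\mathscr A(uv^T),\qquad\mathscr A^*(y)\,v,\qquad\mathscr A^*(y)^Tu,\tag{2}$$

with $u,v\in\mathbb R^n$ and $y\in\mathbb R^d$. The requests and the final output may be arbitrary measurable functions of $b$, earlier answers, and private randomness. The algorithm has no other access to $\mathscr A$.

The operations (2) are the primitives of storage-optimal matrix optimization [12]. One iteration of FBRT, Riemannian gradient or conjugate gradient descent, or factored or scaled gradient descent takes $O(1)$ rounds of width $O(r)$. The same holds for one step of a block Lanczos routine used for spectral initialization or inside SVP.

**Definition 2.** $T^*$ is the least $T$ such that some matrix-free algorithm of width $B$ with $T$ rounds achieves $\|X-\overline X\|_F\le\varepsilon\|\overline X\|_F$ with probability at least $1/2$, for each fixed $\overline X\in\mathcal M(r,\kappa)$.

### 2.2. Some Useful Results

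We use the following standard facts.

**(F1)** For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [20]. If $p=q$, the smallest one is below $t$ with probability at most $Ct\sqrt q$ [21].

**(F2)** If $\omega$ exceeds an absolute constant, then, except with probability $Ce^{-cn}$,

$$|\langle\mathscr A(Y),\mathscr A(Z)\rangle-\langle Y,Z\rangle|\le\omega^{-1/3}\|Y\|_F\|Z\|_F\tag{3}$$

for all $Y,Z$ of rank at most $2r$. This is the restricted isometry property [3] in polarized form. It also holds for either half of the measurements, after rescaling.

**(F3)** Suppose a standard Gaussian vector is observed through adaptively chosen linear functionals. Given the observations, its component orthogonal to those functionals is still standard Gaussian.

**(F4)** Suppose a Haar orthogonal matrix $O$ of order $N$ is observed through adaptively chosen products $Ov$ and $O^Tv'$. Let $\mathcal V$ be the span of the vectors $v$ and $O^Tv'$. Given the observations, $O$ restricts to a uniformly random isometry from $\mathcal V^\perp$ onto $(O\mathcal V)^\perp$.

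**(F5)** Let $Y=(GG^T)^qG\Omega$ with $\Omega\in\mathbb R^{n\times r}$. Let $\Omega_1$ and $\Omega_2$ be the coordinates of $\Omega$ along the first $r$ and the remaining right singular vectors of $G$. If $\Omega_1$ is invertible, then [18, Theorems 9.1 and 9.2]

$$\|P^\perp_{\operatorname{range}Y}G\|\le\left(1+\|\Omega_2\|^2\|\Omega_1^{-1}\|^2\right)^{1/(4q+2)}\sigma_{r+1}(G).$$

## 3. Expanding Tangent Space Thresholding Algorithm

Put

$$K=\min\left\{r,\left\lceil\frac{\log\kappa}{\log(\omega\log\kappa)}\right\rceil\right\},\qquad\Gamma=K\omega.\tag{4}$$

Split the measurements into halves of sizes $d_1,d_2$. Rescale them to $(\mathscr A_1,b_1)$ and $(\mathscr A_2,b_2)$, with entry variances $1/d_1$ and $1/d_2$. Write $e(X)=|b_2-\mathscr A_2(X)|$.

The algorithm stores a matrix $X$ of rank at most $r$ and two subspaces $\mathcal U,\mathcal V\subset\mathbb R^n$. It uses two procedures.

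**Descend.** Set $\mathcal U^+=\mathcal U+\operatorname{range}X$ and $\mathcal V^+=\mathcal V+\operatorname{range}X^T$, and compute

$$X^+=\mathscr H_r\big(X+\mathscr P\mathscr A_2^*(b_2-\mathscr A_2(X))\big),\qquad\mathscr P(Z)=Z-P^\perp_{\mathcal U^+}ZP^\perp_{\mathcal V^+}.\tag{5}$$

If $e(X^+)\le\omega^{-1/4}e(X)$, replace $X$ by $X^+$ and repeat. Otherwise keep $X$, replace $(\mathcal U,\mathcal V)$ by $(\mathcal U^+,\mathcal V^+)$, and return. We call the resulting state a *stall*.

**Search$(g)$.** Let

$$G=P^\perp_{\mathcal U}\,\mathscr A_1^*(b_1-\mathscr A_1(X))\,P^\perp_{\mathcal V},\qquad q=\lceil2\log n/\log g\rceil.\tag{6}$$

Draw a new standard Gaussian $\Omega\in\mathbb R^{n\times r}$, and add the range of $(GG^T)^qG\Omega$ to $\mathcal U$.

> **Algorithm 1: Expanding tangent space thresholding (ETST).**
>
> **Initialization:** $X=0$ and $\mathcal U=\mathcal V=\{0\}$. Descend.
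>
> **Repeat** the following *stage*:
>
> 1. Set $e=e(X)$ and $M=\max\{\Gamma,\ e(0)/(2\kappa e)\}$.
> 2. *Short search:* Search$(M^{1/16})$, then Descend.
> 3. *Long search:* if now $e(X)>M^{-1/8}e$, Search$(\omega^{1/16})$, then Descend.
>
> **Until** $e(X)\le\varepsilon\,e(0)/2$. This is tested after every change of $X$.

*Remark 1.* For $\mathcal U=\mathcal V=\{0\}$, step (5) is the FBRT step with hard thresholding. In general it takes $O(1)$ rounds, and its SVD reduces by QR factorization to order $\dim\mathcal U^++\dim\mathcal V^+$. A search takes $O(q)$ rounds and never forms $G$.

## 4. Analysis of Matrix-Free Algorithms

Fix $\gamma\in(0,1)$. We assume that $n$ is large in terms of $\gamma$ and that

$$\omega_0\le\omega\le n,\qquad3\le\kappa\le\frac1{5\varepsilon},\qquad\log\frac1\varepsilon\le n^{\gamma/100},\qquad C_0r\log\frac1\varepsilon\le B\le n^{1-\gamma},\tag{7}$$

where $\omega_0$ and $C_0$ are sufficiently large absolute constants. Define

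$$\Psi=\frac{\log(1/\varepsilon)}{\log\omega}+\frac{K\log n}{\log(K\omega)}.\tag{8}$$

**Theorem 1.** *Under (7), $c_\gamma\Psi\le T^*\le C\Psi$, where $c_\gamma>0$ depends only on $\gamma$ and $C$ is absolute.*

This follows from the next two theorems.

**Theorem 2.** *Under (7), there is a distribution on $\mathcal M(r,\kappa)$ with the following property. If $\overline X$ is drawn from it independently of $\mathscr A$, every matrix-free algorithm of width at most $n^{1-\gamma}$ with at most $c_\gamma\Psi$ rounds has relative error greater than $\varepsilon$ with probability at least $1-C/n$.*

**Theorem 3.** *Under (7), fix $\overline X\in\mathcal M(r,\kappa)$. With probability at least $1-C/n$, Algorithm 1 stops within $C\Psi$ rounds of width at most $C_0r\log(1/\varepsilon)$, and its output satisfies $\|X-\overline X\|_F\le\varepsilon\|\overline X\|_F$.*

Theorem 2 answers question (I): the dependence on $\kappa$ is forced. The following corollaries answer (II) and (III).

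**Corollary 1.** *Assume (7). If $\omega=O(1)$, $\kappa\ge16$, and $r\ge\log\kappa$, then*

$$T^*\asymp\log\frac1\varepsilon+\frac{\log n\,\log\kappa}{(\log\log\kappa)^2}.$$

Indeed, here $K\asymp\log\kappa/\log\log\kappa$ and $\log(K\omega)\asymp\log\log\kappa$.

**Corollary 2.** *Assume (7). Let $\varepsilon=n^{-a}$ for a fixed $a>0$, and let $r\ge\sqrt{\log\kappa}$. Then $T^*=O(\log n)$ if and only if*

$$d\ge nr\exp\big(\Omega(\sqrt{\log\kappa})\big).$$

Indeed, $\Psi=O(\log n)$ is equivalent to $K=O(\log(K\omega))$, and hence to $K=O(\log\omega)$. By (4), this holds exactly when $\log\omega=\Omega(\sqrt{\log\kappa})$.

*Remark 2.* Take $\omega=O(1)$, $r\ge\log\kappa$, and let $\kappa$ and $1/\varepsilon$ be fixed powers of $n$. SVP needs $O(\log n)$ dense iterations, while every matrix-free algorithm needs $\Omega((\log n/\log\log n)^2)$ rounds. Thus the cost of finding singular vectors cannot be paid only once at initialization, even with momentum, preconditioning, overparametrization, or reuse of Krylov spaces.

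## 5. Comparison with the State-of-the-Art Guarantees

Table 1 lists orders of magnitude for Gaussian measurements. "Init." denotes the cost of spectral initialization.

**Table 1.** Guarantees of matrix-free algorithms.

| Method | Measurements | Rounds |
|---|---|---|
| Tangent space hard thresholding [1, 5] | $nr^2\kappa^2$ | Init. $+\log(1/\varepsilon)$ |
| Scaled gradient descent [8] | $nr\kappa^2$ | Init. $+\log(1/\varepsilon)$ |
| SVP with approximate SVD [10] | $nr$ | $\log n\,\log(1/\varepsilon)$ |
| ETST | $nr$ | $\log n\,\log\kappa/(\log\log\kappa)^2+\log(1/\varepsilon)$ |
| ETST | $nr\,e^{\sqrt{\log\kappa}}$ | $\log n+\log(1/\varepsilon)$ |

The earlier methods have width $O(r)$, while ETST may be wider by a factor $\log(1/\varepsilon)$. The lower bound covers both widths. The table counts rounds and makes no claim about practical running time.

## 6. Conclusions

We have determined the trade-off between measurements, iterations, and conditioning for matrix-free recovery from Gaussian measurements. The condition number cannot be removed from both the sample size and the iteration count, but its polynomial cost in measurements can be reduced to $\exp(\Theta(\sqrt{\log\kappa}))$.

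Our results concern real square matrices and noise-free data, and the constants are not optimized. The lower bound does not apply to methods that read $\mathscr A$ entrywise or form dense gradients. Whether (8) can be attained with width $O(r)$ remains open.

## Appendix

### Proof of Theorem 2

We may fix the private randomness and take $B=\lfloor n^{1-\gamma}\rfloor$. Put $\mu=n^{-\gamma}$. Split each round into three *steps*, each containing one type of request from (2).

Let $\mathbf A=\sqrt d\,(A_i)_{i\le d}$, a standard Gaussian tensor in $\mathbb R^d\otimes\mathbb R^n\otimes\mathbb R^n$. The three requests reveal its projections onto

$$\mathbb R^d\otimes u\otimes v,\qquad y\otimes\mathbb R^n\otimes v,\qquad y\otimes u\otimes\mathbb R^n,$$

respectively. Let $\mathcal K$ be the sum of the subspaces revealed so far. Given $\overline X$, the vector $b$ reveals the projection onto $\mathcal B=\mathbb R^d\otimes\overline X$.

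In this proof, $\mathcal U$ denotes a subspace containing all left vectors $u$ and $\mathscr A^*(y)v$ seen so far. Likewise, $\mathcal V$ contains all right vectors $v$ and $\mathscr A^*(y)^Tu$. The size of the hidden part of $\overline X$ is

$$h=\|P_{\mathcal U}^\perp\overline XP_{\mathcal V}^\perp\|_F.$$

**Lemma A.1.** *Fix $\overline X$. With probability at least $1-2/n$, the following holds at all times when $h>0$. The conditional mean of $\mathbf A$, given $b$ and the answers, is $P_{\mathcal K}\mathbf A+P_{\mathcal K}^\perp(\lambda\otimes\overline X)$ for a vector $\lambda$ with*

$$|\lambda|^2\le\frac d{h^2}\left(3+2\log\frac{\|\overline X\|_F}h\right).\tag{A.1}$$

*Proof.* Define $\mathscr T\lambda=P_{\mathcal K}^\perp(\lambda\otimes\overline X)$, let $\mathcal J$ be its range, and put $\Sigma=\mathscr T^*\mathscr T$. Then $\mathcal K+\mathcal B=\mathcal K\oplus\mathcal J$. By (F3), the mean has the stated form, with $\mathscr T\lambda=P_{\mathcal J}\mathbf A$. Since $\mathbb R^d\otimes\mathcal U^\perp\otimes\mathcal V^\perp$ is orthogonal to $\mathcal K$, we have $\Sigma\succeq h^2I$. Hence $h^2|\lambda|^2\le z^2$, where

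$$z^2=|P_{\mathcal J}\mathbf A|^2=|P_{\mathcal K+\mathcal B}\mathbf A|^2-|P_{\mathcal K}\mathbf A|^2.$$

We claim that, conditionally on $b$, the process $Q=e^{z^2/2}\sqrt{\det\Sigma}$ is a supermartingale. Enlarge $\mathcal K$ by one unit tensor $p\perp\mathcal K$ at a time. Then $\Sigma$ decreases by $(\mathscr T^*p)(\mathscr T^*p)^T$, so $\det\Sigma$ is multiplied by $s^2$, where $s=|P_{\mathcal J}^\perp p|$. If $s=0$ or $\det\Sigma=0$, the new value of $Q$ is zero.

Otherwise $\xi=\langle\mathbf A,P_{\mathcal J}^\perp p\rangle/s$ is conditionally standard normal, and $\langle\mathbf A,p\rangle=m+s\xi$ with $m$ already determined. Thus $z^2$ changes by $\xi^2-(m+s\xi)^2$. The claim follows from

$$\mathbb E\left[s\,e^{(\xi^2-(m+s\xi)^2)/2}\right]=\frac s{\sqrt{2\pi}}\int e^{-(m+st)^2/2}\,dt=1.$$

Initially $\Sigma=\|\overline X\|_F^2I$ and $z^2\sim\chi^2_d$, so $z^2\le2d$ except with probability $1/n$. By the maximal inequality, $Q$ never exceeds $n$ times its initial value, except with probability $1/n$. Outside these events,

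$$z^2\le2d+2\log n+2d\log(\|\overline X\|_F/h),$$

which gives (A.1). □

**Lemma A.2.** *In the setting of (F4), let $Z=Z'O$ for a fixed matrix $Z'$ of rank at most $B\le N/100$, and suppose $\dim\mathcal V\le N/2$.*

*(i) If the observations determine a subspace $\mathcal F\subset\mathcal V^\perp$ of dimension at most $B$, then $\|ZP_{\mathcal F}\|^2\le C(B/N)\|ZP_{\mathcal V}^\perp\|^2$, except with probability $Ce^{-cB}$.*

*(ii) If they determine a matrix $\widehat Z$, then $\|\widehat Z-Z\|_F\ge\frac{\sqrt3}2\|ZP_{\mathcal V}^\perp\|_F$, except with probability $8/N$.*

*Proof.* The space $O\mathcal F$ is uniformly distributed in $(O\mathcal V)^\perp$. Representing it as the range of a Gaussian matrix and applying (F1) gives (i).

For (ii), we may assume $\widehat ZP_{\mathcal V}^\perp$ and $ZP_{\mathcal V}^\perp$ are nonzero. The squared cosine of their angle has conditional mean at most $1/\dim\mathcal V^\perp\le2/N$. By Markov's inequality, it exceeds $1/4$ with probability at most $8/N$. □

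We now establish the two terms of (8) separately.

**Part 1: the term $K\log n/\log\Gamma$.** Assume here that $\omega\le n^{\gamma/100}$. Set

$$J=\lceil K/2\rceil,\qquad k=\lfloor r/J\rfloor,\qquad\Lambda=\Gamma^2,\qquad\ell=\left\lfloor\frac{\gamma\log n}{10\log\Lambda}\right\rfloor.$$

Since $K\le\log\kappa\le n^{\gamma/100}$, we have $\Lambda\le n^{\gamma/25}$ and $\ell\ge2$. By (4), $\Lambda^{J-1}\le\kappa$. Let

$$\overline X=\sum_{i=1}^Js_iU_iV_i^T,\qquad s_i=\Lambda^{-i},$$

where $[U_1,\dots,U_J]$ and $[V_1,\dots,V_J]$ are independent uniform orthonormal frames with blocks of $k$ columns. Then $\overline X\in\mathcal M(r,\kappa)$ and $\|\overline X\|_F\le2s_1\sqrt k$.

We show that $J\ell$ steps do not suffice. Divide them into $J$ phases of length $\ell$. During phase $j$, let $\mathcal U$ be spanned by the left vectors seen so far and the columns of $U_1,\dots,U_{j-1}$. Define $\mathcal V$ in the same way. Both have dimension at most $BJ\ell+r=o(n)$. For $i\ge j$, put

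$$\alpha_i=\|P_{\mathcal U}U_i\|,\qquad\beta_i=\|P_{\mathcal V}V_i\|,\qquad\phi_i=\alpha_i^2+\beta_i^2.$$

We prove by induction over time that, outside events of total probability $C/n$,

$$\phi_i\le\sqrt\mu\qquad\text{for all }i\ge j\text{ throughout phase }j.\tag{A.2}$$

While (A.2) holds,

$$h\ge\Big((1-\sqrt\mu)s_j-\sum_{i>j}s_i\Big)\sqrt k\ge\tfrac12s_j\sqrt k.\tag{A.3}$$

Lemma A.1 and $k\ge r/(2J)$ then give

$$s_j^2|\lambda|^2/n\le24\,\omega J^2\log\Lambda\le\Lambda^2/100.\tag{A.4}$$

The subspaces grow in three ways.

*(a) Vectors chosen by the algorithm.* By rotation invariance, we may write $A_l=A_l'O$ and $V_i=O^TV_i'$, with $O$ Haar and independent of the primed objects and the $U_i$. Condition on all of those. Then $b$ is fixed, and the entire interaction observes $O$ as in (F4), with the present $\mathcal V$.

Lemma A.2(i) shows that adding the vectors $v$ of a step to $\mathcal V$ raises each $\phi_i$ by at most $C\mu$. The same argument applies to the vectors $u$.

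*(b) Answers.* Answers $\mathscr A(uv^T)$ do not change $\mathcal U$ or $\mathcal V$. By symmetry, it suffices to treat a step of requests $\mathscr A^*(y)v$ whose vectors $v$ have already been added to $\mathcal V$.

Orthonormalize the new tensors $y\otimes v$ against those of all earlier requests of this type. This gives orthonormal $p_1,\dots,p_t\in\mathbb R^d\otimes\mathcal V$ with $t\le B$. Let $\mathbf A[p_a]\in\mathbb R^n$ be the contraction of $\mathbf A$ with $p_a$ in the first and third factors. Earlier answers lie in $\mathcal U$, so $\mathcal U$ grows by the range of

$$R=P_{\mathcal U}^\perp\big[\mathbf A[p_1],\dots,\mathbf A[p_t]\big].$$

Condition on the frames and the past. For $w\perp\mathcal U$, the tensor obtained by inserting $w$ as the middle factor of $p_a$ is orthogonal to $\mathcal K$. If also $w\perp\operatorname{range}\overline X$, it is orthogonal to $\mathcal B$ as well. This has two consequences.

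First, the projection of $R$ onto $(\mathcal U+\operatorname{range}\overline X)^\perp$ is standard Gaussian. By (F1), $\sigma_{\min}(R)\ge\sqrt n/2$. Therefore $\alpha_i^2$ rises by at most $4\|U_i^TR\|^2/n$.

Second, by Lemma A.1 the mean of $R$ is $P_{\mathcal U}^\perp\overline X[x_1,\dots,x_t]$, where $x_a\in\mathcal V$ is the contraction of $p_a$ with $\lambda$. Orthonormality gives $\|[x_1,\dots,x_t]\|\le|\lambda|$. We have $P_{\mathcal U}^\perp U_l=0$ for $l<j$, and $U_i^TP_{\mathcal U}^\perp U_l=-U_i^TP_{\mathcal U}U_l$ for $l\ne i$. Hence

$$\|U_i^TP_{\mathcal U}^\perp\overline XP_{\mathcal V}\|\le s_i\beta_i+\alpha_i\sum_{l\ge j}s_l\alpha_l\beta_l\le s_i\beta_i+s_j\sqrt\mu\,\alpha_i.$$

The centered part of $U_i^TR$ is a $k\times t$ Gaussian matrix with covariance at most the identity. By Anderson's inequality and (F1), its norm is at most $3\sqrt B$, except with probability $2e^{-B/2}$. Combining these bounds with (A.4), we find that $\phi_i$ rises by at most

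$$\big(\Lambda^{2-2(i-j)}+\Lambda^2\mu\big)\phi_i+108\mu.\tag{A.5}$$

*(c) The end of phase $j<J$.* Here $\mathcal U$ grows by the range of $P_{\mathcal U}^\perp U_j$. This matrix has smallest singular value $\sqrt{1-\alpha_j^2}$, and $\|U_i^TP_{\mathcal U}^\perp U_j\|\le\alpha_i\alpha_j$ for $i>j$. The same holds for $\mathcal V$. So each $\phi_i$ with $i>j$ is multiplied by at most $(1-\sqrt\mu)^{-1}$.

Now follow $\phi_i$ from its initial value zero to the end of phase $i$. The terms $\Lambda^{2-2(i-j)}$ contribute a factor at most $e^{2\ell}$ over all phases $j<i$, and at most $(1+\Lambda^2)^\ell$ in phase $i$. The remaining factors have product at most $(1+\Lambda^2\mu)^{J\ell}(1-\sqrt\mu)^{-J}\le2$. Thus

$$\phi_i\le CJ\ell\,\mu\,\Lambda^{3\ell}\le Cn^{-0.69\gamma}\log n<\sqrt\mu.$$

This closes the induction. Apart from Lemma A.1, we have excluded only polynomially many events, each of probability at most $Ce^{-cB}$.

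At the end of phase $J$, (A.3) gives $\|\overline XP_{\mathcal V}^\perp\|_F\ge h\ge\|\overline X\|_F/(4\kappa)$. By Lemma A.2(ii), the output has relative error greater than $1/(5\kappa)\ge\varepsilon$. So every algorithm with at most $J\ell/3$ rounds fails with probability at least $1-C/n$, and $J\ell\ge c\gamma K\log n/\log\Gamma$.

**Part 2: the term $\log(1/\varepsilon)/\log\omega$.** Let $\overline X$ be supported on its first $r$ columns, whose entries form a uniform unit vector $x\in\mathbb R^N$, with $N=nr$. By (F1), $\overline X\in\mathcal M(r,3)$ except with probability $Ce^{-cn}$. Conditioning on this event at the end is therefore harmless.

Write $b=\Phi x$, where $\Phi$ is the corresponding $d\times N$ block of $\mathscr A$. Give the other entries of $\mathscr A$ to the algorithm. Each request is then answered by one product with $\Phi$ or $\Phi^T$. By (F1), we may assume $\|\Phi\|\le3$.

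Consider $T\le\log(1/\varepsilon)$ rounds, and start with $\mathcal S_0=\{0\}$ and $\mathcal Y_0=\{0\}$. In round $t$:

1. Let $\mathcal S'$ be spanned by $\mathcal S_{t-1}$ and the requested inputs of $\Phi$. Reveal $\Phi$ on $\mathcal S'$.
2. Let $\mathcal Y_t$ be spanned by $\mathcal Y_{t-1}$, $b$, $\Phi\mathcal S'$, and the requested inputs of $\Phi^T$. Reveal $\Phi^T$ on $\mathcal Y_t$.
3. Put $\mathcal S_t=\mathcal S'+\Phi^T\mathcal Y_t$.

The dimensions rise by $O(Bt)$ in round $t$, so they remain $O(BT^2)=o(N)$. Let $x'=P^\perp_{\mathcal S'}x$. Rotating $\mathbb R^N$ as in (a), Lemma A.2(i) gives $|x'|\ge\frac12|P^\perp_{\mathcal S_{t-1}}x|$.

Let $Y$ be an orthonormal basis of $\mathcal Y_t\cap\mathcal Y_{t-1}^\perp$, and put $R=P^\perp_{\mathcal S'}\Phi^TY$. Then $\mathcal S_t=\mathcal S'\oplus\operatorname{range}R$. Given $x$ and the past, the projection of $R$ onto $(\mathcal S'+\mathbb Rx)^\perp$ has independent $N(0,1/d)$ entries. By (F1), its smallest singular value is at least $1/(2\sqrt\omega)$.

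Since $\|R\|\le3$, every nonzero vector in $\operatorname{range}R$ makes an angle with $x'$ whose sine is at least $1/(6\sqrt\omega)$. It follows that

$$|P^\perp_{\mathcal S_T}x|\ge(12\sqrt\omega)^{-T}.$$

By Lemma A.2(ii), the algorithm fails with probability at least $1-C/n$ unless

$$T\ge\frac{\log(1/(2\varepsilon))}{\log(12\sqrt\omega)}.$$

As $T$ is an integer, this requires $T\ge c\,(1+\log(1/\varepsilon)/\log\omega)$.

If $\omega>n^{\gamma/100}$, the second term of (8) is at most $100K/\gamma$, and $K\le1+\log(1/\varepsilon)/\log\omega$. Part 2 alone then proves the theorem. Otherwise, take the distribution belonging to the larger term of (8). □

### Proof of Theorem 3

Now $\mathcal U$ and $\mathcal V$ are the subspaces stored by Algorithm 1. Assume (3) for both halves, and put $\delta=\omega^{-1/3}$. For the current $X$, write $\Delta=\overline X-X$ and $e=e(X)$, so that

$$(1-\delta)\|\Delta\|_F^2\le e^2\le(1+\delta)\|\Delta\|_F^2.$$

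In particular, the stopping rule guarantees the required accuracy.

At a stall, put $D=P_{\mathcal U}^\perp\overline XP_{\mathcal V}^\perp$. Let $\overline X_\tau$ be the part of the SVD of $\overline X$ with singular values at least $\tau>0$. We have $\overline X_\tau=\overline X\,\overline X_\tau^\dagger\,\overline X$, where $\dagger$ denotes the pseudoinverse. At a stall, $P_{\mathcal U}^\perp X=0$ and $XP_{\mathcal V}^\perp=0$. Hence

$$\|P_{\mathcal U}^\perp\overline X_\tau P_{\mathcal V}^\perp\|_*=\|P_{\mathcal U}^\perp\Delta\overline X_\tau^\dagger\Delta P_{\mathcal V}^\perp\|_*\le2e^2/\tau.\tag{A.6}$$

This is a nuclear norm version of the curvature estimate in [5].

**Lemma A.3.** *At every stall,*

$$e\le4\omega^{1/4}\|D\|_F.\tag{A.7}$$

*Moreover, one of the tails $t_i=(\sum_{l>i}\sigma_l(\overline X)^2)^{1/2}$, $0\le i<\operatorname{rank}\overline X$, lies in $[e/\omega,\omega e]$.*

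*Proof.* In the rejected step, the argument of $\mathscr H_r$ is $W=\overline X-D+\mathscr P(E)$, where $E=(\mathscr A_2^*\mathscr A_2-I)\Delta$. Let $H=X^+-\overline X$. Expand $\|W-X^+\|_F^2\le\|W-\overline X\|_F^2$, and apply (3) to the pairs $(\Delta,H)$ and $(\Delta,P_{\mathcal U}^\perp HP_{\mathcal V}^\perp)$. This gives

$$\|H\|_F^2\le2\langle W-\overline X,H\rangle\le\big(2\|D\|_F+4\delta\|\Delta\|_F\big)\|H\|_F.$$

So $\omega^{-1/4}e<e(X^+)\le3\|D\|_F+5\delta e$, and (A.7) follows for large $\omega_0$.

Suppose no tail lies in the stated interval. Let $i$ be the first index with $t_i<e/\omega$, allowing $i=\operatorname{rank}\overline X$. Then $i\ge1$, because $t_0\ge e(0)/2\ge e/2$. Also $t_{i-1}>\omega e$, so $\sigma_i(\overline X)\ge\omega e/2$. Applying (A.6) with $\tau=\omega e/2$ gives $\|D\|_F\le5e/\omega$, which contradicts (A.7). □

**Lemma A.4.** *With probability at least $1-C/n$, each of the first $n$ searches has the following property. If Search$(g)$ starts at residual $e$, then after it the matrix $D'=P_{\mathcal U}^\perp\overline XP_{\mathcal V}^\perp$ satisfies*

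$$\|D'\|\le\theta:=\frac{Cge}{\sqrt{\omega r}}.$$

*Proof.* Let $X_s$ be the iterate at the $s$-th search, $\Delta_s=\overline X-X_s$, and $y_s=\mathscr A_1(\Delta_s)$. Condition on $\mathscr A_2$ and the private randomness. The state of the algorithm depends on $\mathscr A_1$ only through the successive matrices $\mathscr A_1^*(y_s)$. We may therefore expose $\mathscr A_1$ in the order $y_1,\mathscr A_1^*(y_1),y_2,\mathscr A_1^*(y_2),\dots$.

Apply Gram–Schmidt to the $y_s$ to obtain vectors $w_s$, skipping dependent ones. Let $\mathcal D_s=\operatorname{span}(\Delta_1,\dots,\Delta_s)$. By (F3), the component of $\sqrt{d_1}\,\mathscr A_1^*(w_s)$ orthogonal to $\mathcal D_s$ is conditionally standard Gaussian. Complete it with an independent Gaussian element of $\mathcal D_s$. We obtain independent standard Gaussian matrices $Z_s$ with

$$\mathscr A_1^*(w_s)\in d_1^{-1/2}Z_s+\mathcal D_s.$$

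A union bound over $1/6$-nets of three unit spheres of $\mathbb R^n$ shows that, except with probability $e^{-n}$,

$$\Big\|\sum_{s\le n}a_sZ_s\Big\|\le C\sqrt n\,|a|\qquad\text{for all }a\in\mathbb R^n.$$

Every $X_l$ with $l\le s$ has its range in the current $\mathcal U$, because searches start at stalls. So the map $Z\mapsto P_{\mathcal U}^\perp ZP_{\mathcal V}^\perp$ sends $\mathcal D_s$ into the multiples of $D$. Since $|y_s|\le2e$, the matrix in (6) has the form

$$G=\rho D+Z,\qquad\|Z\|\le\nu:=\frac{Ce}{\sqrt{\omega r}},$$

for some scalar $\rho$. By (3),

$$\langle G,D\rangle=\langle\mathscr A_1(\Delta),\mathscr A_1(D)\rangle\ge\|D\|_F^2-2\delta e\|D\|_F,$$

while $|\langle Z,D\rangle|\le\nu\sqrt r\,\|D\|_F$. Together with (A.7), these give $\rho\ge1/2$.

Finally, remove the conditioning. Each $\Omega$ is independent of its $G$, and $\sigma_{r+1}(G)\le\nu$. By (F1), $\|\Omega_2\|\le3\sqrt n$ and $\|\Omega_1^{-1}\|\le n^3$, except with probability $C/n^2$. By (F5), the part of $G$ outside the added range has norm at most $n^{4/(2q+1)}\nu\le g\nu$. Hence $\|D'\|\le2(g+1)\nu$. A union bound over the searches finishes the proof. □

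We work on this event from now on.

**Lemma A.5.** *Consider a stage that starts with values $e$ and $M$ and does not terminate the algorithm. Let $m$ be the number of singular values of $\overline X$ in the window*

$$\left(\frac e{M\sqrt r},\ \frac{Me}{\sqrt r}\right).\tag{A.8}$$

*If $M>\Gamma$ or $m\le r/\sqrt K$, the short search and the following descent reduce the residual to at most $M^{-1/8}e$. In every case, the stage reduces it to at most $\omega^{-1/8}e$.*

*Proof.* The subspaces only grow. So (A.7) shows that the residual $e'$ at the next stall after a search satisfies $e'\le4\omega^{1/4}\|D'\|_F$.

Split $\overline X$ into its parts above, inside, and below (A.8). By (A.6), the upper part contributes at most $2e\sqrt r/M$ to $D'$ in nuclear norm. The lower part contributes at most $e\sqrt r/M$, and the middle part has rank $m$. Therefore $\sum_{i>m}\sigma_i(D')\le3e\sqrt r/M$, and Lemma A.4 gives

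$$\|D'\|_F^2\le m\theta^2+3\theta e\sqrt r/M.$$

It follows that

$$\frac{e'}e\le C\left(g\,\omega^{-1/4}\sqrt{\frac mr}+\sqrt{\frac gM}\right).\tag{A.9}$$

If $M>\Gamma$, every nonzero singular value is at least $\|\overline X\|_F/(\kappa\sqrt r)\ge Me/\sqrt r$, so $m=0$. If $M=\Gamma$ and $m\le r/\sqrt K$, then $\omega^{-1/4}\sqrt{m/r}\le M^{-1/4}$. In both cases, $g=M^{1/16}$ gives $e'/e\le CM^{-3/16}\le M^{-1/8}$.

For a long search, use $\|D'\|_F\le\sqrt r\,\theta$ with $g=\omega^{1/16}$. The residual is then multiplied by at most $C\omega^{-3/16}\le\omega^{-1/8}$. If no long search is made, the test in the algorithm gives the same conclusion, because $M\ge\omega$. □

It remains to count rounds. By Lemma A.5 and the acceptance rule, the numbers of stages and of steps (5) are both $O(1+\log(1/\varepsilon)/\log\omega)$. In particular, fewer than $n$ searches occur. Each stage adds at most $4r$ dimensions to each subspace, which proves the bound on the width.

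By Lemma A.3, at the start of each stage $e$ is within a factor $\omega$ of one of at most $r$ tails. Hence there are at most $17r$ stages. The same lemma shows that the smallest nonzero singular value of $\overline X$ is at most $\omega e$. Thus $M\le\max\{\Gamma,\omega\sqrt r\}\le n^2$, and Search$(g)$ always costs $O(\log n/\log g)$ rounds.

We divide the stages into three groups.

*Stages with $M=\Gamma$ and $m\le r/\sqrt K$.* These start with $e\ge e(0)/(2\kappa\Gamma)$, and each one either terminates or multiplies $e$ by at most $\Gamma^{-1/8}$. Their number is therefore $O(\min\{r,1+\log\kappa/\log\Gamma\})$. This is $O(K)$, because if $K<r$, then (4) gives $\log\Gamma\ge\frac12\log(\omega\log\kappa)$. Each uses only a short search, so their total cost is $O(K\log n/\log\Gamma)$.

*Stages with $M=\Gamma$ and $m>r/\sqrt K$.* A given singular value lies in the window (A.8) with $M=\Gamma$ for $O(\log\Gamma/\log\omega)$ stages. Since there are at most $r$ nonzero singular values, this group has $O(\sqrt K\log\Gamma/\log\omega)$ stages. Each costs $O(\log n/\log\omega)$. As $(\log\Gamma/\log\omega)^2\le(1+\log K)^2\le C\sqrt K$, their total cost is again $O(K\log n/\log\Gamma)$.

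*Stages with $M>\Gamma$.* These use only short searches, and $M$ rises to at least $M^{9/8}$ from one to the next. Their costs $O(\log n/\log M)$ decrease geometrically and sum to $O(\log n/\log\Gamma)$.

Adding the steps (5) gives $O(\Psi)$ rounds. □
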